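# Private and Secure Matrix Multiplication with Index-Dependent Shares: The Optimal Recovery Threshold for Large Libraries and Long Inner Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private and Secure Matrix Multiplication (PSMM), a master obtains the product of a confidential matrix $\mathbf A$ with one of $V$ public matrices from any $K$ of $N$ workers. Any $T$ colluding workers must learn neither $\mathbf A$ nor the chosen index. Suppose that each worker receives a $1/a$ fraction of the size of $\mathbf A$ and returns a $1/b$ fraction of the size of the product. For integers $a,b$ and large libraries, the best known recovery threshold was $K=a+b+2T-1$. We achieve $K=a+b+T$ for every $V$, provided that the shares of $\mathbf A$ may depend on the index, the field has more than $N$ elements, and $\mathbf A$ can be split into sufficiently many row blocks. The strategies send no queries and need no honest majority. We also prove matching converses. Every bilinear strategy satisfies $a+b\le (K-T)(1+1/V)$, and we attain this bound at $V$ rational points for all $K,T,V$. Arbitrary strategies satisfy $a+b\le (K-T)(1+2/\sqrt V)$ in the limit of long inner dimension. Hence $a+b+T$ is optimal among bilinear strategies when $V\ge a+b$, and among all strategies when $V>4(a+b-1)^2$ and the inner dimension is long enough. The basic strategy uses exponentially many row blocks. At a loss of a factor $1+\varepsilon$ in communication, $V^{O(\log\log V)}$ blocks suffice for fixed $a,b,\varepsilon$.

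## I. Introduction

Large matrix products are routinely outsourced to clusters of workers. Data must then be moved, slow workers (*stragglers*) delay the result, and curious workers may pool what they see. Coded computing addresses these difficulties together, and one of its basic tasks is to determine what each protection costs.

This paper concerns *Private and Secure Matrix Multiplication* (PSMM). A master owns a matrix $\mathbf A$, and $N$ workers store a public library $\mathbf B^{(1)},\ldots,\mathbf B^{(V)}$. The master wants $\mathbf A\mathbf B^{(\theta)}$, and any $T$ workers must learn nothing about $\mathbf A$ or $\theta$. The number $K$ of responses that it must wait for is the *recovery threshold*. We say that a strategy has *reduction factors* $(a,b)$ if each worker receives at most a $1/a$ fraction of the size of $\mathbf A$ and returns at most a $1/b$ fraction of the size of the product.

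Zhu and Li [1] obtain PSMM strategies by adding private queries to strategies for Secure Matrix Multiplication (SMM), in which both factors are hidden. Each response then multiplies a masked matrix by a masked query, so the threshold contains a term of at least $2T$. For $a=b=m$ their threshold is $2m+2T-1$. The strategy of Yang, Hong and Lee [2] has threshold only $m+T$, but it uploads $V$ times as much (see [1, Sec. VII]). This contrast leads to the question:

*When communication may not grow with the library, must the colluding workers be paid for twice, and what is the smallest recovery threshold?*

We show that they need to be paid for only once. The master pads $\mathbf A$ with zero blocks, in a pattern that depends on $\theta$, and secret-shares the padded matrix. Every worker applies the same public bilinear map to its share and the library. The pattern ensures that a constant fraction of the output involves only $\mathbf B^{(\theta)}$, and one mask hides both $\mathbf A$ and the pattern. As in [2], the share of $\mathbf A$ depends on $\theta$. The sharing phase of [1] does not use this freedom, but our privacy and security requirements are the same.

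Our contributions are as follows.

- For all $K,T,V$, over fields with more than $N$ elements and for suitably many rows, we construct query-free strategies at $V$ points of the line $a+b=(K-T)(1+1/V)$. In particular, $K=a+b+T$ is achievable for every library size.
- We prove that no bilinear strategy lies above this line, for any matrix dimensions and with queries of any length.
- For long inner dimension, we prove the same converse for arbitrary strategies, with $2/\sqrt V$ in place of $1/V$. This determines the optimal threshold exactly for large libraries.
- At a loss of $1+\varepsilon$ in communication, we reduce the number of row blocks from exponential in $V$ to $V^{O(\log\log V)}$. Over fields with suitable roots of unity, the matrix products computed by a worker then have a total cost independent of $V$.

### A. Related Work

*Private and secure matrix multiplication.* Strategies for $T=1$ appear in [3]–[7], and strategies for colluding workers in [1], [2], [8]. Index-dependent shares are used in [2] and in the coded-storage strategy of [7]. To our knowledge, the best tradeoff for large libraries is that of Jia and Jafar [8]. Their scheme for private retrieval from secure coded storage with unresponsive servers gives $K=a+b+2T-1$. Chang and Tandon [4] asked for a converse for the upload–download tradeoff. The recent converse in [9] treats a different model, in which the library is correlated with $\mathbf A$.

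*Fully private matrix multiplication.* When both factors come from public libraries, the strategies for colluding workers in [1], [10], [11] all have $K\ge 2T+1$.

*Techniques.* Our constructions are a form of interference alignment [12]. The first uses the subset structure of Maddah-Ali–Niesen coded caching [13], which is a decomposition of a graph into induced matchings [14]. The second adapts the nearly orthogonal directions used to construct Ruzsa–Szemerédi graphs in [15], [16]. A similar benefit from very long secrets is known for conditional disclosure of secrets [17].

Our bilinear converse is a linear-algebraic counterpart of the degree argument of Fox, Huang and Sudakov [18] for induced matchings. It replaces vertex degrees by Harder–Narasimhan slopes of multi-filtered vector spaces (see [19]). The general converse uses the proof of the leftover hash lemma [20] and the Efron–Stein inequality [21].

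### B. Organization

Section II formulates the problems, and Section III gives two preliminary lemmas. Section IV states the results. Section V presents the strategies, and Sections VI and VII prove the converses. Section VIII compares with earlier work, and Section IX concludes.

*Notation.* We write $[n]=\{1,\ldots,n\}$, $[m:n]=\{m,\ldots,n\}$ and $X_{\mathcal S}=(X_i)_{i\in\mathcal S}$. Entropies and $\log$ are taken to base $q$. Throughout, $1\le T<K\le N$ and
$$\kappa\triangleq K-T.$$

## II. Problem Formulations

### A. Private and Secure Matrix Multiplication

The master holds $\mathbf A\in\mathbb F_q^{\lambda\times\omega}$ and $\theta\in[V]$. Every worker holds the library $\mathbf B=(\mathbf B^{(1)},\ldots,\mathbf B^{(V)})$, where $\mathbf B^{(v)}\in\mathbb F_q^{\omega\times\gamma}$. The master does not know the library. We call $\omega$ the *inner dimension*. A strategy has three phases.

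- **Sharing:** The master draws finite private randomness $Z$ and sends a message $M_i=f_i(\mathbf A,\theta,Z)$ to worker $i$.
- **Computation:** Worker $i$ returns $Y_i=g_i(M_i,\mathbf B)\in\mathbb F_q^{r_i}$.
- **Reconstruction:** Given a set $\mathcal K$ of $K$ workers, the master computes an output from $Y_{\mathcal K}$ and $(\mathbf A,\theta,Z)$.

It must satisfy two constraints.

- **Privacy and Security Constraint:** For every set $\mathcal T$ of $T$ workers, the distribution of $M_{\mathcal T}$ is the same for all $(\mathbf A,\theta)$.
- **Correctness Constraint:** The output equals $\mathbf A\mathbf B^{(\theta)}$ for all $\mathbf A,\mathbf B,\theta,Z,\mathcal K$.

Let $p_i$ be the length of $M_i$, that is, the logarithm of its alphabet size. The upload and download costs are
$$P_u=\frac{\sum_{i=1}^N p_i}{\lambda\omega},\qquad P_d=\max_{|\mathcal K|=K}\frac{\sum_{i\in\mathcal K}r_i}{\lambda\gamma}.$$
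Reduction factors $(a,b)$ mean that $p_i\le\lambda\omega/a$ and $r_i\le\lambda\gamma/b$ for all $i$. They imply $N/P_u\ge a$ and $K/P_d\ge b$.

**Definition 1.** A strategy is *bilinear* if $Z=(\rho,\mathbf z)$, where $\rho$ is uniform on a finite set $\mathcal R$ and $\mathbf z$ is an independent uniform vector, and the following hold.

1. $M_i=(Q_i,\widetilde{\mathbf A}_i)$. The query $Q_i$ is a function of $(\theta,\rho)$. For fixed $(\theta,\rho)$, the share $\widetilde{\mathbf A}_i\in\mathbb F_q^{p_i}$ is linear in $(\mathbf A,\mathbf z)$.
2. $Y_i=g_{i,Q_i}(\widetilde{\mathbf A}_i,\mathbf B)$, where each $g_{i,Q_i}$ is bilinear.
3. For fixed $(\theta,\rho,\mathcal K)$, the output is a linear function of $Y_{\mathcal K}$ alone.

For bilinear strategies, $p_i$ counts only the share, so queries are free. The PSMM strategies of [1], [2], [8] are bilinear.

### B. Fully Private Matrix Multiplication

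In Fully Private Matrix Multiplication (FPMM), the workers also store $\mathbf A^{(1)},\ldots,\mathbf A^{(U)}\in\mathbb F_q^{\lambda\times\omega}$. The master sends only queries and must recover $\mathbf A^{(\theta_1)}\mathbf B^{(\theta_2)}$ from any $K$ responses. The joint distribution of any $T$ queries must not depend on $(\theta_1,\theta_2)$.

## III. Preliminaries

Our strategies build on the standard scheme for *one-sided* secure multiplication, in which the second factor is public [22], [23].

**Lemma 1.** Let $\alpha_1,\ldots,\alpha_N\in\mathbb F_q$ be distinct and nonzero. Let $\mathbf W_1,\ldots,\mathbf W_\kappa$ be matrices of equal size, and let $\mathbf Z_1,\ldots,\mathbf Z_T$ be independent uniform matrices of that size. Put
$$f(x)=\sum_{j=1}^{\kappa}\mathbf W_jx^{j-1}+\sum_{t=1}^T\mathbf Z_tx^{\kappa+t-1}.\tag{1}$$
Any $T$ of the values $f(\alpha_i)$ are independent and uniform. For every linear map $g$, any $K$ of the values $g(f(\alpha_i))$ linearly determine $g(\mathbf W_1),\ldots,g(\mathbf W_\kappa)$.

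*Proof.* Any $T$ rows of $(\alpha_i^{\kappa+t-1})_{i,t}$ form an invertible matrix, which proves the first claim. For the second, $g(f(x))$ is a polynomial of degree less than $K$ whose first $\kappa$ coefficients are the $g(\mathbf W_j)$. ∎

Both converses begin by selecting $\kappa$ workers.

**Lemma 2.** Every strategy has a set $\mathcal S$ of $\kappa$ workers such that, with the convention $1/0=\infty$,
$$\frac N{P_u}+\frac K{P_d}\le\kappa\Big(\frac1u+\frac1c\Big),\quad\text{where}\quad u=\frac{\sum_{i\in\mathcal S}p_i}{\lambda\omega},\quad c=\frac{\sum_{i\in\mathcal S}r_i}{\lambda\gamma}.$$

*Proof.* Choose a uniform $K$-set and then a uniform $\kappa$-subset $\mathcal S$ of it. Then $\mathbb Eu=\kappa P_u/N$ and $\mathbb Ec\le\kappa P_d/K$. Apply Jensen's inequality to $x\mapsto1/x$. ∎

In the converses, $\mathcal T$ denotes a fixed set of $T$ workers disjoint from $\mathcal S$, and $\mathcal K=\mathcal S\cup\mathcal T$.

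## IV. Main Results

**Theorem 1.** Let $q>N$ and $k\in[0:V-1]$, and suppose that $(K-T)\binom{V-1}{k}$ divides $\lambda$. For all $\omega,\gamma$, there is a query-free bilinear PSMM strategy with threshold $K$ and reduction factors
$$a=(K-T)\frac{V-k}{V},\qquad b=(K-T)\frac{k+1}{V}.$$

Theorem 1 is proved in Section V-B. Each of its $V$ strategies meets the following bound with equality.

**Theorem 2.** For all parameters and matrix dimensions, every bilinear PSMM strategy satisfies
$$\frac N{P_u}+\frac K{P_d}\le(K-T)\Big(1+\frac1V\Big).$$

Theorem 2 is proved in Section VI. The next theorem, proved in Section VII, places no restriction on the encoders, the workers or the decoder.

**Theorem 3.** Fix $q,N,K,T,V,\lambda,\gamma$ and real numbers $D,\varepsilon>0$. For all sufficiently large $\omega$, every PSMM strategy with $P_d\le D$ satisfies
$$\frac N{P_u}+\frac K{P_d}\le(K-T)\Big(1+\frac2{\sqrt V}\Big)+\varepsilon.$$

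*Remark 1.* Theorem 3 needs some condition on the shape of the matrices. The master could privately retrieve $\mathbf B^{(\theta)}$ and multiply by itself. This has negligible upload, and its download cost stays bounded unless $\omega\gg\lambda$. Queries of length $o(\omega)$ do not affect the theorem.

**Corollary 1.** Let $a,b$ be positive integers with $a+b+T\le N<q$, and consider strategies with reduction factors $(a,b)$.

1. For every $V$, the threshold $a+b+T$ is achievable whenever $\lambda$ is a multiple of $(a+b)\binom{V-1}{k}$, where $k=\lfloor bV/(a+b)\rfloor$.
2. If $V\ge a+b$, no bilinear strategy has a smaller threshold.
3. If $V>4(a+b-1)^2$ and $\omega$ is sufficiently large in terms of the other parameters, no strategy has a smaller threshold.

*Proof.* Take $\kappa=a+b$ in Theorem 1. The stated $k$ gives $\kappa(V-k)/V\ge a$ and $\kappa(k+1)/V\ge b$. If instead $\kappa\le a+b-1$, then $\kappa(1+1/V)<a+b$ in case 2, and $\kappa(1+2/\sqrt V)<a+b$ in case 3. This contradicts Theorems 2 and 3, respectively. ∎

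The condition $V\ge a+b$ is sharp. For $V=a+b-1$, Theorem 1 with $\kappa=V$ and $k=b-1$ gives threshold $a+b+T-1$.

*Remark 2.* Both converses use security against $T$ workers for each fixed $\theta$, but privacy only against single workers. Thus, in the setting of Corollary 1, hiding the index from $T$ workers costs no more than hiding it from one.

We next reduce the number of row blocks and the computation.

**Theorem 4.** Let $a,b$ be positive integers with $a+b+T\le N<q$. Let $V\ge2$ and $0<\varepsilon\le1$, and put
$$\nu=\gcd(a,b),\qquad \ell=\frac{a+b}{\nu},\qquad d=\lceil64\ell^2\varepsilon^{-2}\ln V\rceil.$$
There is an integer $L\le\ell(\ell d)^d$ with the following property. Whenever $(a+b)L$ divides $\lambda$, there is a query-free bilinear PSMM strategy with threshold $a+b+T$ and reduction factors $\big(\frac a{1+\varepsilon},\frac b{1+\varepsilon}\big)$. If also $\ell d$ divides $q-1$, each worker performs
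$$O\Big(\frac{\lambda\omega\gamma}{\nu}+\ell d^2\Big(\frac{\lambda\omega}a+\frac{\lambda\gamma}b\Big)\Big)\tag{2}$$
field operations, with an absolute implied constant.

For fixed $a,b,\varepsilon$, we have $L=V^{O(\log\log V)}$. Theorem 4 is proved in Sections V-C and V-D, and the following consequence in Section V-E.

**Corollary 2.** Under all the hypotheses of Theorem 4, there is an FPMM strategy with threshold $a+b+T$ in which each worker returns at most $(1+\varepsilon)\lambda\gamma/b$ symbols. Its worker computation is (2) plus $O(U\ell(\ell d)^d\lambda\omega)$.

## V. Computation Strategies

### A. PSMM Strategies from Selectors

We first illustrate the idea with two workers.

**Example 1.** Let $N=K=2$, $T=1$ and $V=3$. A worker that receives three blocks $(\mathbf S_1,\mathbf S_2,\mathbf S_3)$ returns
$$\mathbf S_1\mathbf B^{(2)}+\mathbf S_2\mathbf B^{(1)},\qquad \mathbf S_1\mathbf B^{(3)}+\mathbf S_3\mathbf B^{(1)},\qquad \mathbf S_2\mathbf B^{(3)}+\mathbf S_3\mathbf B^{(2)}.$$
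The master splits $\mathbf A$ into row blocks $\mathbf A',\mathbf A''$ and inserts a zero block in position $\theta$. For $\theta=1$, it sends a uniform triple $\mathbf Z$ to one worker and $\mathbf Z+(\mathbf 0,\mathbf A',\mathbf A'')$ to the other. Each message is uniform. The difference of the responses is
$$\mathbf A'\mathbf B^{(1)},\qquad\mathbf A''\mathbf B^{(1)},\qquad\mathbf A'\mathbf B^{(3)}+\mathbf A''\mathbf B^{(2)},$$
which contains the desired product. The other indices are symmetric. The reduction factors are $a=b=2/3$, so $a+b=1+1/V$.

The following definition isolates the property used in the example.

**Definition 2.** An $(L,L_1,L_2)$ *selector* consists of matrices $\mathbf G_v\in\mathbb F_q^{L_2\times L_1}$, $\mathbf E_v\in\mathbb F_q^{L_1\times L}$ and $\mathbf D_v\in\mathbb F_q^{L\times L_2}$, for $v\in[V]$, such that
$$\mathbf D_\theta\mathbf G_v\mathbf E_\theta=\begin{cases}\mathbf I_L,&v=\theta,\\ \mathbf 0,&v\ne\theta.\end{cases}\tag{3}$$

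**Lemma 3.** If $q>N$ and $\kappa L$ divides $\lambda$, an $(L,L_1,L_2)$ selector yields a query-free bilinear PSMM strategy with threshold $K$ and reduction factors $(\kappa L/L_1,\ \kappa L/L_2)$.

*Proof.* Put $h=\lambda/(\kappa L)$, and let a bar denote the Kronecker product with $\mathbf I_h$. Split $\mathbf A$ into row blocks $\mathbf A_1,\ldots,\mathbf A_\kappa$ of height $Lh$. The master forms (1) with $\mathbf W_j=\overline{\mathbf E}_\theta\mathbf A_j$ and sends $f(\alpha_i)$ to worker $i$. Any $T$ messages are independent and uniform, so privacy and security hold.

Worker $i$ returns $g(f(\alpha_i))$, where
$$g(\mathbf S)=\sum_{v=1}^V\overline{\mathbf G}_v\,\mathbf S\,\mathbf B^{(v)}.\tag{4}$$
By Lemma 1, any $K$ responses determine all the $g(\mathbf W_j)$. By (3), $\overline{\mathbf D}_\theta\,g(\mathbf W_j)=\mathbf A_j\mathbf B^{(\theta)}$. Each worker receives $L_1h\omega$ symbols and returns $L_2h\gamma$ symbols. ∎

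### B. Selector Based on Subsets

We prove Theorem 1. Index the input coordinates by the $k$-subsets of $[V]$, and the output coordinates by the $(k+1)$-subsets. Let $\mathbf G_v$ send the basis vector of $\mathcal I$ to that of $\mathcal I\cup\{v\}$ if $v\notin\mathcal I$, and to zero otherwise.

Let $\mathbf E_\theta$ be the inclusion of the input coordinates $\mathcal I$ with $\theta\notin\mathcal I$. Let $\mathbf D_\theta$ read the corresponding output coordinates $\mathcal I\cup\{\theta\}$. Then $\mathbf D_\theta\mathbf G_\theta\mathbf E_\theta$ is the identity. For $v\ne\theta$, the image of $\mathbf G_v\mathbf E_\theta$ is supported on sets that do not contain $\theta$, and $\mathbf D_\theta$ does not read these. Hence (3) holds with
$$L=\binom{V-1}k,\qquad L_1=\binom Vk,\qquad L_2=\binom V{k+1}.$$
Since $L/L_1=(V-k)/V$ and $L/L_2=(k+1)/V$, Lemma 3 proves Theorem 1. ∎

### C. Selector Based on Nearly Orthogonal Translations

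We use the notation of Theorem 4, with $\kappa=a+b$, $a'=a/\nu$ and $b'=b/\nu$. Choose $\mathbf s_1,\ldots,\mathbf s_V\in\{\pm1\}^d$ such that
$$|\langle\mathbf s_v,\mathbf s_{v'}\rangle|\le\frac{\varepsilon d}{4\ell}\qquad(v\ne v').\tag{5}$$
Such vectors exist. By Hoeffding's inequality, a random pair violates (5) with probability at most $2\exp(-\varepsilon^2d/(32\ell^2))\le2V^{-2}$, and there are fewer than $V^2/2$ pairs.

Let $\Gamma=\mathbb Z_{\ell d}^{\,d}$, $\mathcal I=[0:a'-1]$ and $\mathcal J=[a':\ell-1]$. Fix a Cauchy matrix $(\xi_{ij})_{i\in\mathcal I,j\in\mathcal J}$, which exists since $q\ge\ell$. All its square submatrices are invertible. Index the inputs by $\Gamma\times\mathcal J$ and the outputs by $\Gamma\times\mathcal I$, and define
$$\mathbf G_v\,\mathbf e_{(x,j)}=\sum_{i\in\mathcal I}\xi_{ij}\,\mathbf e_{(x+(j-i)\mathbf s_v,\ i)}.$$

Fix $\theta$, and let $\pi(x)=\langle\mathbf s_\theta,x\rangle\bmod\ell d$. This is a surjective homomorphism from $\Gamma$ to $\mathbb Z_{\ell d}$, with $\pi(\mathbf s_\theta)=d$. Put $w=\lceil d/(1+\varepsilon)\rceil$, and define the windows
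$$\mathcal W_n=[nd:nd+w-1]\subseteq\mathbb Z_{\ell d},\qquad n\in[0:\ell-1].$$
Distinct windows are at cyclic distance greater than $d-w\ge\varepsilon d/2-1\ge\varepsilon d/4$.

Call an input $(x,j)$ *active* if $\pi(x)\in\mathcal W_{i'}$ for some $i'\in\mathcal I$. Call an output $(x,i)$ *active* if $\pi(x)\in\mathcal W_{j'}$ for some $j'\in\mathcal J$. On each side, the number of active coordinates is
$$L=\frac{a'b'w}{\ell d}\,|\Gamma|\le\ell(\ell d)^d.\tag{6}$$
Let $\mathbf E_\theta$ be the inclusion of the active inputs.

For $v\ne\theta$, translation by $(j-i)\mathbf s_v$ changes $\pi$ by less than $\varepsilon d/4$, by (5). It cannot move a point from one window to another. Thus $\mathbf G_v\mathbf E_\theta$ vanishes on the active outputs.

For $v=\theta$, write the active inputs uniquely as $(x_0+i'\mathbf s_\theta,j)$ and the active outputs as $(x_0+j'\mathbf s_\theta,i)$, with $\pi(x_0)\in\mathcal W_0$. The integer $i'+j-i$ lies in $[1:\ell+a'-2]$, so it is congruent modulo $\ell$ to an element of $\mathcal J$ only if it lies in $\mathcal J$. Therefore the entry of $\mathbf G_\theta$ between an active input and an active output is $\xi_{ij}$ if they have the same $x_0$ and $i'+j=j'+i$. Otherwise it is zero.

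The active part of $\mathbf G_\theta$ is thus block diagonal, with blocks indexed by $x_0$ and $\sigma=i'+j$. A block has rows $\{i\in\mathcal I:\sigma-i\in\mathcal J\}$ and columns $\{j\in\mathcal J:\sigma-j\in\mathcal I\}$. It is a square submatrix of $(\xi_{ij})$, and so it is invertible. Let $\mathbf D_\theta$ read the active outputs and invert these blocks. Then (3) holds.

Since $L_1=b'|\Gamma|$ and $L_2=a'|\Gamma|$, Lemma 3 gives reduction factors $(aw/d,\ bw/d)$. As $w/d\ge1/(1+\varepsilon)$, this proves the first part of Theorem 4.

### D. Computation Complexity

Suppose that $\ell d$ divides $q-1$, so that the Fourier transform on $\Gamma$ is defined and invertible over $\mathbb F_q$. In block form, (4) reads
$$\mathbf Y(x,i)=\sum_{j\in\mathcal J}\xi_{ij}\sum_v\mathbf S(x-(j-i)\mathbf s_v,\,j)\,\mathbf B^{(v)}.$$
Multiplying by a character $\chi(x)$ and summing over $x$ gives
$$\widehat{\mathbf Y}(\chi,i)=\sum_{j\in\mathcal J}\xi_{ij}\,\widehat{\mathbf S}(\chi,j)\,\widehat{\mathbf B}(\chi^{j-i}),\qquad\widehat{\mathbf B}(\chi)=\sum_v\chi(\mathbf s_v)\mathbf B^{(v)}.$$
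The worker therefore computes $a'b'|\Gamma|$ products of an $h\times\omega$ matrix with an $\omega\times\gamma$ matrix. By (6),
$$a'b'|\Gamma|\,h=\frac dw\cdot\frac\lambda\nu\le(1+\varepsilon)\frac\lambda\nu.\tag{7}$$
So these products use at most $(1+\varepsilon)\lambda\omega\gamma/\nu$ multiplications.

The matrices $\widehat{\mathbf B}(\chi)$ are the transform of a function supported on $\{\pm1\}^d$. Transform one coordinate at a time. Stage $n$ produces $(\ell d)^n2^{d-n}$ matrices, each a combination of two earlier ones. The total cost is $O(|\Gamma|\omega\gamma)$, which is $O(\lambda\omega\gamma/\nu)$ by (7). Transforming $\mathbf S$ and inverting the transform of $\mathbf Y$ cost $O(\ell d^2)$ operations per symbol. This proves (2) and completes the proof of Theorem 4. ∎

### E. FPMM Strategy

Corollary 2 follows from the query device of [1], which applies the encoder to selection coefficients in place of data. Stack the first library into one matrix $\mathbf A^*$ with $U\kappa L$ row blocks of height $h$. The $j$-th of the $\kappa$ parts of $\mathbf A^{(\theta_1)}$ equals $\overline{\mathbf J}_j\mathbf A^*$ for a $0/1$ matrix $\mathbf J_j$ of size $L\times U\kappa L$.

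The master forms (1) with $\mathbf W_j=\mathbf E_{\theta_2}\mathbf J_j$ and sends the query $\mathbf Q_i=f(\alpha_i)$. Any $T$ queries are independent and uniform. Worker $i$ computes $\overline{\mathbf Q}_i\mathbf A^*$ in $O(UL_1\lambda\omega)$ operations and applies (4). Its response is a fixed linear function of $\mathbf Q_i$, so decoding proceeds as in Lemma 3. ∎

## VI. Converse for Bilinear Strategies

We prove Theorem 2. By Lemma 2, it suffices to show that $1/u+1/c\le1+1/V$.

### A. Removing the Masks and the Queries

Fix $\theta$. By linearity, $\Pr[\widetilde{\mathbf A}_{\mathcal T}=\mathbf 0\mid\mathbf A,\rho]$ either is zero or equals its positive value at $\mathbf A=\mathbf 0$. By security, its average over $\rho$ does not depend on $\mathbf A$. Hence it is never zero.

So for each $(\theta,\rho)$ we can choose $\mathbf z$ as a linear function of $\mathbf A$ such that $\widetilde{\mathbf A}_{\mathcal T}=\mathbf 0$. Then $Y_{\mathcal T}=\mathbf 0$, the shares of $\mathcal S$ are linear in $\mathbf A$, and the product is a linear function of $Y_{\mathcal S}$.

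Now run one such instance for each $\rho\in\mathcal R$, with separate input matrices and a common library. Together, the workers in $\mathcal S$ apply the bilinear map
$$g=\bigoplus_{i\in\mathcal S}\ \bigoplus_{\rho\in\mathcal R}g_{i,Q_i(\theta,\rho)}.$$
By privacy, the multiset $\{Q_i(\theta,\rho):\rho\in\mathcal R\}$ does not depend on $\theta$. After reordering the summands, $g$ is therefore the same map for every $\theta$.

Put $\lambda'=\lambda|\mathcal R|$. We have obtained an input space $\mathcal P$ of dimension $u\lambda'\omega$ and an output space $\mathcal O$ of dimension $c\lambda'\gamma$. We also have linear maps $e_\theta:\mathbb F_q^{\lambda'\times\omega}\to\mathcal P$ and $d_\theta:\mathcal O\to\mathbb F_q^{\lambda'\times\gamma}$ such that
$$d_\theta\big(g(e_\theta\mathbf A,\mathbf B)\big)=\mathbf A\mathbf B^{(\theta)}\quad\text{for all }\mathbf A,\mathbf B,\theta.\tag{8}$$
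In particular, $e_\theta$ is injective and $d_\theta$ is surjective.

### B. Comparing Inputs and Outputs

Let $\mathcal X_\theta=\operatorname{im}e_\theta$ and $\mathcal N_\theta=\ker d_\theta$. For subspaces $\mathcal P'\subseteq\mathcal P$ and $\mathcal O'\subseteq\mathcal O$, define
$$\deg\mathcal P'=\sum_\theta\dim(\mathcal P'\cap\mathcal X_\theta),\qquad\deg\mathcal O'=\sum_\theta\dim(\mathcal O'\cap\mathcal N_\theta).$$
Both functions are supermodular. Hence, for each real $s$, the sum of two maximizers of $\deg-s\dim$ is again a maximizer. Let $\mathcal P_s\subseteq\mathcal P$ and $\mathcal O_s\subseteq\mathcal O$ be the largest maximizers.

**Lemma 4.** For all $s$ and $\mathbf B$, we have $g(\mathcal P_s,\mathbf B)\subseteq\mathcal O_{s-1}$.

*Proof.* By linearity, we may assume that only one entry $\mathbf B^{(v)}$ is nonzero. Put $\tau=g(\cdot,\mathbf B)$. By (8), $\tau\mathcal X_\theta\subseteq\mathcal N_\theta$ for all $\theta\ne v$. Let
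$$\mathcal P'=\mathcal P_s\cap\tau^{-1}\mathcal O_{s-1},\qquad\mathcal O'=\mathcal O_{s-1}+\tau\mathcal P_s.$$
The quotients $\mathcal P_s/\mathcal P'$ and $\mathcal O'/\mathcal O_{s-1}$ have the same dimension $n$. For $\theta\ne v$, the map $\tau$ induces an injection
$$\frac{\mathcal P_s\cap\mathcal X_\theta}{\mathcal P'\cap\mathcal X_\theta}\longrightarrow\frac{\mathcal O'\cap\mathcal N_\theta}{\mathcal O_{s-1}\cap\mathcal N_\theta}.$$
For $\theta=v$, the quotient on the left has dimension at most $n$. Summing over $\theta$ gives
$$\deg\mathcal O'-\deg\mathcal O_{s-1}\ge\deg\mathcal P_s-\deg\mathcal P'-n\ge(s-1)n,$$
where the last step holds because $\mathcal P_s$ is a maximizer. So $\mathcal O'$ is a maximizer for the parameter $s-1$. Since $\mathcal O_{s-1}$ is the largest one, $\mathcal O'=\mathcal O_{s-1}$. ∎

Fix $s$ and $\theta$. Let $\mathcal C\subseteq\mathbb F_q^{\lambda'}$ be the span of all columns of the matrices in $e_\theta^{-1}\mathcal P_s$. Then $\dim(\mathcal P_s\cap\mathcal X_\theta)\le\omega\dim\mathcal C$. By (8) and Lemma 4, $d_\theta\mathcal O_{s-1}$ contains every $\lambda'\times\gamma$ matrix with columns in $\mathcal C$, so its dimension is at least $\gamma\dim\mathcal C$. Summing over $\theta$, we obtain
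$$\frac{\deg\mathcal P_s}{\omega}\le\frac{V\dim\mathcal O_{s-1}-\deg\mathcal O_{s-1}}{\gamma}.\tag{9}$$

We integrate (9) over $s\ge0$. The function $s\mapsto\deg\mathcal P_s-s\dim\mathcal P_s$ is a maximum of finitely many affine functions. Also, $\mathcal P_s=\mathcal P$ for $s<0$, and $\mathcal P_s=0$ for $s>V$. So $\dim\mathcal P_s$ and $\deg\mathcal P_s$ are constant between finitely many breakpoints in $[0,V]$. If the dimension drops by $\delta_s$ at a breakpoint $s$, continuity shows that the degree drops by $s\delta_s$. Thus
$$\sum_s\delta_s=u\lambda'\omega,\qquad\sum_ss\delta_s=\deg\mathcal P=V\lambda'\omega.$$
By the Cauchy–Schwarz inequality,
$$\int_0^\infty\deg\mathcal P_s\,ds=\sum_ss^2\delta_s\ge\frac{V^2\lambda'\omega}{u}.\tag{10}$$

Likewise, let $\delta'_s$ be the drops of $\dim\mathcal O_s$. Then $\sum_s\delta'_s=c\lambda'\gamma$, and $\sum_s(V-s)\delta'_s=V\lambda'\gamma$ because every $d_\theta$ is surjective. Hence
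$$\begin{aligned}\int_0^\infty(V\dim\mathcal O_{s-1}-\deg\mathcal O_{s-1})\,ds&=\sum_s(s+1)(V-s)\delta'_s\\&=(V+1)V\lambda'\gamma-\sum_s(V-s)^2\delta'_s\\&\le\Big(V(V+1)-\frac{V^2}c\Big)\lambda'\gamma.\end{aligned}\tag{11}$$
Combining (9)–(11) gives $V^2/u\le V(V+1)-V^2/c$, which proves Theorem 2. ∎

*Remark 3.* When $K\le2T$, the number of rows in a bilinear strategy must grow with $V$. By Section VI-A, the linear maps $g_{i,Q_i}(\cdot,\mathbf B)$, $i\in\mathcal S$, determine $\mathbf B^{(\theta)}$. Since $|\mathcal S|\le T$, a possible query tuple $Q_{\mathcal S}$ is possible under every $\theta$, so these maps determine the whole library. With reduction factors $(a,b)$, they have at most $\kappa\lambda^2\omega\gamma/(ab)$ entries. Therefore $\lambda\ge\sqrt{abV/\kappa}$.

## VII. Converse for Arbitrary Strategies

Suppose that Theorem 3 fails for a sequence of strategies with $\omega\to\infty$. Pass to a subsequence on which the lengths $r_i$ and the sets $\mathcal S,\mathcal T$ are constant, and $u$ tends to some $\bar u\in[0,\infty]$. Then $c$ is constant. By Lemma 2, we reach a contradiction once we prove
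$$\frac1{\bar u}+\frac1c\le1+\frac2{\sqrt V}.\tag{12}$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $\omega\to\infty$ with all other parameters, including auxiliary ones, fixed.

The idea is to keep the messages fixed and to evaluate the responses on many random libraries. These come in batches, within which most library entries are repeated. The desired entry is usually repeated, so the responses are jointly redundant. A single worker cannot tell whether it is repeated, so its own responses remain informative. This redundancy accumulates until $\mathbf A$ has been learned, and the upload must pay for it.

### A. Basic Facts

Let $\mathbf A$ and $\theta$ be independent and uniform, and write $\Xi=(\mathbf A,\theta,Z)$. Given $\Xi$, the decoder for $\mathcal K$ is a map $\Delta$ from response tuples to $\mathbb F_q^{\lambda\times\gamma}$. There are only $O(1)$ such maps. Put $C=(\theta,M_{\mathcal T},\Delta)$. The constraints imply the following.

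- **F1.** $H(\mathbf A\mid C)\ge\lambda\omega-O(1)$.
- **F2.** $(C,Y_{\mathcal S},\mathbf B)$ determines $\mathbf A\mathbf B^{(\theta)}$. Letting $\mathbf B$ vary shows that $(C,M_{\mathcal S})$ determines $\mathbf A$.
- **F3.** Each $M_i$ is independent of $\theta$.

For a fixed $k$ and an independent uniform $\boldsymbol\Omega\in\mathbb F_q^{\omega\times k}$, we also have
$$H(\mathbf A\boldsymbol\Omega\mid C,\boldsymbol\Omega)\ge k\lambda-o(1).\tag{13}$$
To see this, let $\boldsymbol\Omega_n$ be the first $n$ columns of a uniform invertible $\omega\times\omega$ matrix. The columns are exchangeable, so $H(\mathbf A\boldsymbol\Omega_n\mid C,\boldsymbol\Omega_n)$ is concave in $n$. It is $0$ at $n=0$ and $H(\mathbf A\mid C)$ at $n=\omega$. By F1, it is at least $k\lambda-o(1)$ at $n=k$. Finally, $\boldsymbol\Omega$ has full rank with probability $1-o(1)$, and it is then distributed as $\boldsymbol\Omega_k$.

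F1 and F2 give $\bar u\ge1$. F2 and (13), with $k=\gamma$, give $c\ge1$. This proves (12) for $V\le4$. From now on assume $V\ge5$, and put
$$\mu=\lceil2\sqrt V\rceil\le V,\qquad w_f=1-\frac fV,\qquad\beta=\frac1\mu\sum_{f=0}^{\mu-1}w_f=1-\frac{\mu-1}{2V}.$$

### B. Batches of Libraries

Fix a positive integer $t$, and let $k_f=t^{\mu-f}$ for $f\in[0:\mu]$. A *batch of type $f$* consists of a uniform $f$-subset $\mathcal F\subseteq[V]$ and $k_f$ libraries. The entries with index outside $\mathcal F$ are drawn uniformly once and are shared by all these libraries. The entries with index in $\mathcal F$ are drawn uniformly and independently for each library.

Let $\Pi_1,\Pi_2,\ldots$ be i.i.d. batches, independent of $\Xi$. Each has type $f\in[0:\mu-1]$ with probability $\bar k/(\mu k_f)$, where $\bar k$ is the normalizing constant. Let $X_{s,i}$ be the tuple of responses $g_i(M_i,\mathbf B)$ to the libraries $\mathbf B$ in $\Pi_s$, and put $X_s=(X_{s,i})_{i\in\mathcal S}$. *All entropies below are also conditioned on the batches involved, which we omit from the notation.*

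Define the redundancy
$$\Psi(s)=\sum_{i\in\mathcal S}H(X_{[s],i})-H(X_{[s]}\mid C),\qquad\Psi(0)=0.$$
We have $H(X_{[s],i})=H(M_i)-H(M_i\mid X_{[s],i})$ and $\sum_iH(M_i\mid X_{[s],i})\ge H(M_{\mathcal S}\mid X_{[s]},C)$. Together with F1 and F2, this gives
$$\Psi(s)\le u\lambda\omega-H(M_{\mathcal S}\mid C)\le(u-1)\lambda\omega+O(1).\tag{14}$$

Let $\boldsymbol\Omega^{(f)}\in\mathbb F_q^{\omega\times k_f\gamma}$ be uniform and independent of everything else. The uncertainty that remains in fresh products is measured by
$$\phi(s)=\min_{f\in[\mu]}\frac{H(\mathbf A\boldsymbol\Omega^{(f)}\mid X_{[s]},C,\boldsymbol\Omega^{(f)})}{k_f\lambda\gamma}\in[0,1].$$
This function is nonincreasing, and $\phi(0)=1-o(1)$ by (13).

**Lemma 5.** For all $s\ge0$,
$$\frac{\Psi(s+1)-\Psi(s)}{\bar k\lambda\gamma}\ge\beta\phi(s)-\frac c\mu-\frac ct.\tag{15}$$
Moreover,
$$\frac{H(X_1\mid C)}{\bar k\lambda\gamma}\le c-\beta\phi(0)+\frac ct.\tag{16}$$

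*Proof.* Let $X'=(X'_i)_{i\in\mathcal S}$ be the responses to a fresh batch of type $f$, with index set $\mathcal F$. Define
$$\eta_f=\frac{\sum_iH(X'_i\mid X_{[s],i})}{k_f\lambda\gamma}.$$
Let $\eta_f^{\rm in}$ and $\eta_f^{\rm out}$ be the values of $H(X'\mid X_{[s]},C)/(k_f\lambda\gamma)$ conditioned on the events $\theta\in\mathcal F$ and $\theta\notin\mathcal F$, respectively. Set $\eta_0^{\rm in}=0$. All these numbers lie in $[0,c]$. Neither event changes the law of $(\Xi,\Pi_{[s]})$.

By F3, $\Pr[\theta\in\mathcal F\mid M_i,\text{batches}]=f/V$. So conditioning on $\theta\in\mathcal F$ does not change the joint law of $M_i$ and the batches. Subadditivity of entropy then gives
$$\eta_f^{\rm in}\le\eta_f.\tag{17}$$

We claim that, for $f\in[0:\mu-1]$,
$$\eta_f^{\rm out}\le\eta_{f+1}^{\rm in}-\phi(s)+\frac ct.\tag{18}$$
While proving this, we condition all entropies on $(X_{[s]},C)$, which includes $\theta$. Choose $\mathcal F$ uniformly among the $f$-sets that avoid $\theta$, and put $k=k_{f+1}$. Draw a batch $\mathbf B_1,\ldots,\mathbf B_k$ with index set $\mathcal F\cup\{\theta\}$. This is a batch of type $f+1$, conditioned on its index set containing $\theta$.

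Let $O_n$ be the responses of $\mathcal S$ to $\mathbf B_n$. Let $W=(\mathbf A\mathbf B_n^{(\theta)})_{n\in[k]}$ and $e=H(O_k\mid O_{[k-1]},W)$. By F2, $W$ is determined by $O_{[k]}$. By exchangeability, $H(O_n\mid O_{[n-1]},W)\ge e$ for every $n$. The matrices $\mathbf B_n^{(\theta)}$ are independent and uniform, so
$$k\lambda\gamma\,\eta_{f+1}^{\rm in}=H(W)+H(O_{[k]}\mid W)\ge k\lambda\gamma\,\phi(s)+ke.\tag{19}$$

Next, form $k_f=tk$ further libraries by copying $\mathbf B_k$ outside $\mathcal F$ and drawing fresh entries in $\mathcal F$. They are a batch of type $f$, conditioned on $\theta\notin\mathcal F$. Let $O'_n$ be the responses to them. Replacing $\mathbf B_k$ by any one of these libraries changes neither $W$ nor the joint law. Conditioning on the unused libraries has no effect, since all the new libraries are jointly independent of $(\Xi,\Pi_{[s]})$ given $\theta$. Hence $H(O'_n\mid O_{[k-1]},W)=e$, and
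$$tk\lambda\gamma\,\eta_f^{\rm out}\le H(O_{[k]})+\sum_{n=1}^{tk}H(O'_n\mid O_{[k-1]},W)\le kc\lambda\gamma+tke.$$
Together with (19), this proves (18).

Averaging over the type of $\Pi_{s+1}$, the left side of (15) equals
$$\frac1\mu\sum_{f=0}^{\mu-1}\big(\eta_f-w_f\eta_f^{\rm out}-(1-w_f)\eta_f^{\rm in}\big).$$
By (17) and (18), this is at least
$$\frac1\mu\sum_{f=0}^{\mu-1}w_f\Big(\eta_f-\eta_{f+1}+\phi(s)-\frac ct\Big).$$
The weights $w_f$ are nonnegative and decrease from $1$, and $0\le\eta_f\le c$. Summation by parts gives $\sum_fw_f(\eta_f-\eta_{f+1})\ge-c$, which proves (15).

For $s=0$, the left side of (16) equals $\frac1\mu\sum_f\big(w_f\eta_f^{\rm out}+(1-w_f)\eta_f^{\rm in}\big)$. Applying (18) and $\eta_f^{\rm in}\le c$ proves (16). ∎

The next lemma limits how quickly $\phi$ can decrease. Informally, $x_j$ is the fraction of the row combinations of $\mathbf A$, counted by dimension, that become almost determined between times $s_{j-1}$ and $s_j$. The proof is in the Appendix.

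**Lemma 6.** Fix $\delta>0$ and a positive integer $J$, and put $s_j=\lceil j\delta\omega/(\bar k\gamma)\rceil$. There are $x_1,\ldots,x_J\ge0$, depending on $\omega$ and with sum at most $1$, such that
$$\phi(s_j)\ge1-\sum_{i\le j}x_i-o(1)\qquad(j\in[J]),\tag{20}$$
$$\sum_{j=1}^J\frac{x_j}{j\delta}\le\frac{H(X_1\mid C)}{\bar k\lambda\gamma}+o(1).\tag{21}$$

### C. Proof of Theorem 3

Fix $\tau>0$, and let $\delta=2\tau/J$. Sum (15) over $0\le s<s_J$, using $\phi(s)\ge\phi(s_j)$ for $s\le s_j$. With (14) and (20), this gives
$$u-1\ge\beta\delta\sum_{j=1}^J\Big(1-\sum_{i\le j}x_i\Big)-2\tau\Big(\frac c\mu+\frac ct\Big)-o(1).$$
Since $2\tau-y\le\tau^2/y$ for $y>0$, (21) and (16) yield
$$\begin{aligned}\delta\sum_{j=1}^J\Big(1-\sum_{i\le j}x_i\Big)&=2\tau-\sum_ix_i(2\tau-i\delta+\delta)\\&\ge2\tau-\delta-\tau^2\Big(c-\beta+\frac ct\Big)-o(1).\end{aligned}$$
Let $\omega\to\infty$, and then let $t,J\to\infty$. For every $\tau>0$, we obtain
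$$\bar u-1\ge2\tau\Big(\beta-\frac c\mu\Big)-\beta\tau^2(c-\beta).\tag{22}$$

We deduce that
$$1-\frac1{\bar u}\ge\frac\beta c-\frac2\mu.\tag{23}$$
This is trivial if $\beta\le c/\mu$, since $\bar u\ge1$. Otherwise put $z=(\beta-c/\mu)^2/\beta$, so that $\beta-2c/\mu\le z\le\beta$. As $c\ge1>\beta$, optimizing (22) over $\tau$ gives $\bar u-1\ge z/(c-\beta)$. Hence $1-1/\bar u\ge z/(c-\beta+z)\ge z/c$, which implies (23).

Finally, (23) and $c\ge1$ give
$$\frac1{\bar u}+\frac1c\le1+\frac{\mu-1}{2V}+\frac2\mu\le1+\frac2{\sqrt V}.$$
This is (12), and Theorem 3 follows. ∎

## VIII. Comparison with Related Works

Table I extends the comparison made in [1, Sec. VII]. Upload and download are per worker, relative to the sizes of $\mathbf A$ and of the product. The last row assumes a fixed $\varepsilon$ and the field condition of Theorem 4.

**Table I.** PSMM strategies with $T$ colluding workers.

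| Strategy | Threshold | Upload | Download | Worker computation | Row blocks |
|---|---|---|---|---|---|
| [2] | $m+T$ | $V/m$ | $1/m$ | $O(V\lambda\omega\gamma/m)$ | $m$ |
| [1] | $2m+2T-1$ | $1/m$ | $1/m$ | $O(V\omega\gamma+\lambda\omega\gamma/m)$ | $m$ |
| Corollary 1 | $2m+T$ | $\le1/m$ | $\le1/m$ | $O(V\lambda\omega\gamma/m)$ | $2m\binom{V-1}{\lfloor V/2\rfloor}$ |
| Theorem 4 | $2m+T$ | $\le(1+\varepsilon)/m$ | $\le(1+\varepsilon)/m$ | $O\big(\lambda(\omega\gamma+(\omega+\gamma)\ln^2V)/m\big)$ | $mV^{O(\log\log V)}$ |

The costs of [2] are those of Theorem 1 with $k=V-1$. By Theorem 2, a bilinear strategy with threshold $m+T$ and download $1/m$ per worker must have $P_u\ge VN/m$. So at that threshold, the factor $V$ observed in [1] is unavoidable for bilinear strategies. For $V\ge2m$, removing it takes exactly $m$ more responses, whereas [1] uses $m+T-1$ more.

For a general partition $(m,p,n)$, the strategies of [1] have reduction factors $(mp,mn)$ and threshold
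$$\min\{(m+1)(np+T)-1,\ (n+1)(mp+T)-1,\ 2R+2T-1\},$$
where $R\le mpn$ is the rank of a bilinear algorithm for the block product. Under the conditions of Corollary 1, the optimal threshold at these factors is $mp+mn+T$. This comparison concerns communication only. When $p$ or $n$ exceeds $1$, our workers may compute more than those of [1].

Our threshold is smaller than that of [8] by $T-1$. This does not contradict the optimality conjecture of [8], which concerns shares generated independently of the index. For $T=1$ the thresholds agree. Corollary 1 then shows that the strategy of [8] has the optimal threshold for large libraries and long inner dimension, which answers the question of [4] in that regime.

## IX. Conclusion

With index-dependent shares and sufficiently many rows, the optimal recovery threshold of PSMM for large libraries is $a+b+T$. This holds among bilinear strategies for every inner dimension, and among all strategies for long inner dimension. A one-sided secure multiplication scheme, combined with a selector, attains it.

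Three questions remain open. The first is the exact bilinear tradeoff between the $V$ points of Theorem 1. The second is whether $2/\sqrt V$ in Theorem 3 can be replaced by $1/V$. The third concerns the number of rows, which is the main practical limitation of our strategies. For $K\le2T$ and a fixed loss $1+\varepsilon$, the number needed by bilinear strategies lies between $\Omega(\sqrt V)$ and $V^{O(\log\log V)}$.

## Appendix: Proof of Lemma 6

Write $\Pi=\Pi_{[s_J]}$. Let $P(\cdot\mid\cdot)$ denote a conditional probability evaluated at the realized values. For a row vector $y\in\mathbb F_q^\lambda$ and $j\in[J]$, define
$$\iota_j(y)=-\log P(y\mathbf A\mid X_{[s_j]},C,\Pi),\qquad\bar\iota_j(y)=\mathbb E[\iota_j(y)\mid\Xi].$$

### A. Concentration

We use the following form of the Efron–Stein inequality [21, Thm. 3.1]. Let $F$ be a square-integrable function of independent variables, and let $F_n$ be any square-integrable function that does not depend on the $n$-th variable. Then $\operatorname{Var}F\le\sum_n\mathbb E(F-F_n)^2$.

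Put $F^y=-\log P(X_{[s_j]}\mid y\mathbf A,C,\Pi)$. By Bayes' rule,
$$\iota_j(y)=-\log P(y\mathbf A\mid C)+F^y-F^0.$$
The first term is a function of $\Xi$. Given $\Xi$, the variable $F^y$ is a function of the independent batches. Let $F^y_n$ be the same expression with $X_n$ omitted. It does not depend on $\Pi_n$, and
$$F^y-F^y_n=-\log P(X_n\mid X_{[s_j]\setminus\{n\}},y\mathbf A,C,\Pi).$$
This has second moment $O(1)$, because $X_n$ takes $O(1)$ values and $p\log^2p$ is bounded on $(0,1]$. Apply the inequality given $\Xi$, and then average over $\Xi$. Since $s_j=O(\omega)$,
$$\mathbb E\big(\iota_j(y)-\bar\iota_j(y)\big)^2=O(\omega).\tag{24}$$

Now define
$$\mathcal U_j=\{y:\bar\iota_j(y)\le\omega^{2/3}\},\qquad\Lambda_j=\operatorname{span}(\mathcal U_1\cup\cdots\cup\mathcal U_j),\qquad\Lambda_0=\{0\},$$
and put $x_j=\mathbb E[\dim\Lambda_j-\dim\Lambda_{j-1}]/\lambda$. These sets are functions of $\Xi$ alone. The $x_j$ are nonnegative and have sum at most $1$.

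### B. Proof of (20)

Fix $j$ and put $\zeta=q^{-\omega^{2/3}/2}$. Let $\mathcal E$ be the event that $\iota_j(y)\ge\omega^{2/3}/2$ for all $y\notin\Lambda_j$. By (24) and Chebyshev's inequality, $\Pr[\mathcal E]=1-o(1)$.

For a value $z$ of $(X_{[s_j]},C,\Pi)$ and a subspace $\Lambda$, let $p(z,\Lambda)=\Pr[\mathcal E,\Lambda_j=\Lambda\mid z]$. There are $O(1)$ subspaces, so the pairs with $p(z,\Lambda)<\sqrt\zeta$ account for probability $o(1)$.

Consider any other pair, and condition $\mathbf A$ on $z$, on $\mathcal E$ and on $\Lambda_j=\Lambda$. For $y\notin\Lambda$, every value of $y\mathbf A$ now has probability at most $\zeta/p(z,\Lambda)\le\sqrt\zeta$.

Let the rows of $\mathbf N$ be a basis of a complement of $\Lambda$, and let $\mathbf A'$ be an independent copy of $\mathbf A$ under this conditional law. By a union bound, $\mathbf N(\mathbf A-\mathbf A')$ fails to have full row rank with probability at most $q^\lambda\sqrt\zeta$. When it has full row rank, its product with a uniform $\boldsymbol\Omega\in\mathbb F_q^{\omega\times k}$ is uniform. Thus
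$$\Pr[\mathbf A\boldsymbol\Omega=\mathbf A'\boldsymbol\Omega]\le q^{-k(\lambda-\dim\Lambda)}+q^\lambda\sqrt\zeta.$$

Shannon entropy is at least collision entropy. By Jensen's inequality, the entropy of $\mathbf A\boldsymbol\Omega$ given $\boldsymbol\Omega$ under this law is therefore at least $k(\lambda-\dim\Lambda)-o(1)$. For fixed $k$, the error is uniform over the pairs. Conditioning on $\Lambda_j$ and on the indicator of $\mathcal E$ can only reduce entropy, so averaging gives
$$H(\mathbf A\boldsymbol\Omega\mid X_{[s_j]},C,\boldsymbol\Omega)\ge k(\lambda-\mathbb E\dim\Lambda_j)-o(1).$$
Taking $k=k_f\gamma$ for each $f\in[\mu]$ proves (20).

### C. Proof of (21)

Let $R_0=(\mathcal U_1,\ldots,\mathcal U_J)$, which takes $O(1)$ values, and let $R_j=(R_0,(y\mathbf A)_{y\in\Lambda_j})$. Counting possible values gives
$$H(R_j\mid R_0,C)\le\omega\,\mathbb E\dim\Lambda_j,\qquad H(\mathbf A\mid R_j,C)\le\omega(\lambda-\mathbb E\dim\Lambda_j).$$
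The left sides sum to $H(\mathbf A\mid R_0,C)\ge\lambda\omega-O(1)$. So both bounds are tight up to $O(1)$, and
$$H(R_j\mid R_{j-1},C)=\lambda\omega x_j+O(1).\tag{25}$$

For $i\le j$ and $y\in\mathbb F_q^\lambda$, consider the variable that equals $y\mathbf A$ when $y\in\mathcal U_i$ and is blank otherwise. Entropy is at most cross-entropy. Hence its entropy given $(X_{[s_i]},R_0,C)$ is at most
$$\mathbb E\big[\iota_i(y)\mathbf 1\{y\in\mathcal U_i\}\big]=\mathbb E\big[\bar\iota_i(y)\mathbf 1\{y\in\mathcal U_i\}\big]\le\omega^{2/3}.$$
These $O(1)$ variables, together with $R_0$, determine $R_j$. Therefore
$$H(R_j\mid X_{[s_j]},R_0,C)=o(\omega).\tag{26}$$

Put $\Phi_j(s)=H(X_{[s]}\mid R_j,C)$. By (25) and (26),
$$\Phi_{j-1}(s_j)-\Phi_j(s_j)=I(X_{[s_j]};R_j\mid R_{j-1},C)=\lambda\omega x_j+o(\omega).$$
The batches are i.i.d. and independent of $\Xi$, and $(R_j,C)$ is a function of $\Xi$. So $\Phi_j$ is concave with $\Phi_j(0)=0$, and $\Phi_j(s)/s$ is nonincreasing. Telescoping gives
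$$\sum_{j=1}^J\frac{\lambda\omega x_j+o(\omega)}{s_j}=\sum_{j=1}^J\frac{\Phi_{j-1}(s_j)-\Phi_j(s_j)}{s_j}\le\frac{\Phi_0(s_1)}{s_1}\le H(X_1\mid C).$$
Since $s_j=j\delta\omega/(\bar k\gamma)+O(1)$, this is (21). ∎
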